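\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Research Report: Success and failure of the biconvex $\ell_2-\ell_0$ algorithm on thin grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm with which Bechensteen, Blanc-F\'eraud and Aubert minimize their exact biconvex reformulation of the non-negative $k$-sparse least squares problem. We consider the situation it was designed for, where $k$ molecules lie between the nodes of a thin grid. We prove that, with short proximal steps and a suitable initial penalty $\rho^0$, it returns exactly one node per molecule with high probability at low noise. This holds in any dimension and on arbitrarily thin grids, and for a Gaussian point spread function it needs no minimum separation. We then show that neither condition on the parameters can be dropped. For isolated molecules on a 2D grid of step $h$, the algorithm reaches the global minimizer if $h^4\ll\rho^0\ll1$, and it can lose three quarters of the molecules if $\rho^0\ll h^4$. Without the proximal term it loses $12\%$ of equally bright molecules, even from noiseless data.
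\end{abstract}

\section{Introduction}

Single-molecule localization microscopy (SMLM) aims at finding a few point sources from a blurred image. If $\phi(t)$ is the image of a unit source at $t\in\Omega\subset\R^D$, the observation is
$$
d=\sum_{j=1}^k a_j\phi(\theta_j)+\eta ,
$$
with intensities $a_j>0$, distinct positions $\Theta=(\theta_1,\dots,\theta_k)$ and noise $\eta$. The molecules are sought on a grid $\mathcal G=\Omega\cap(o+h\mathbb Z^D)$ with origin $o$ and small step $h$. With $A$ the matrix of columns $\phi(t)$, $t\in\mathcal G$, this leads to
\begin{equation}
\min_{x\ge0}\ \tfrac12\|Ax-d\|^2\quad\text{s.t. }\|x\|_0\le k. \tag{C}\label{C}
\end{equation}
Extending the work of Yuan and Ghanem \cite{YG}, Bechensteen, Blanc-F\'eraud and Aubert \cite{BBA} replace (\ref{C}) by the minimization of the biconvex function
$$
G_\rho(x,u)=\tfrac12\|Ax-d\|^2+\rho\langle\one-u,x\rangle
$$
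over $x\ge0$ and $u\in U=\{u\in[0,1]^{\mathcal G}:\|u\|_1\le k\}$. The reformulation is exact for $\rho>\|A\|\|d\|$. They minimize it by proximal alternating minimization (PAM) \cite{ABRS}, doubling $\rho$ from a small value $\rho^0$.

Exactness does not tell us what this algorithm returns. For large $\rho$, any $k$ nodes with positive least squares coefficients give a local minimizer, even if several nodes describe one molecule and another molecule is missing. We therefore ask: \emph{does the algorithm give each molecule exactly one of its $k$ nodes, and which of its ingredients makes it do so?} In \cite{BBA}, good behaviour is hoped for from the small starting value, and computing time is the only reason given against lowering it. The proximal terms are introduced for strict convexity. Three lines of earlier work bear on the question.

\medskip\noindent\textbf{Convex methods.}
Positivity alone gives stable recovery without separation, in the sense that the reconstructed mass lies near the molecules \cite{ETTTT,EBT}; see also \cite{SRR}. These results do not control the number of nodes. Duval and Peyr\'e \cite{DP1,DP2} show that on thin one-dimensional grids the Lasso generally returns two nodes per spike.

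\medskip\noindent\textbf{Methods that use the geometry.}
The splitting can be removed by excluding coherent neighbours \cite{FL}, by merging clusters afterwards \cite{KHB}, or by moving the spikes off the grid \cite{DDPS}. The algorithm of \cite{BBA} has no such step.

\medskip\noindent\textbf{Non-convex penalties.}
Minimizing $G_\rho$ over $u$ gives the trimmed Lasso, and alternating minimization without proximal terms is the difference-of-convex algorithm for it \cite{GTT,BCM}. Exactness is known at local minimizers and at d-stationary points \cite{ABN,YaG}. Recovery guarantees such as \cite{ABN,Zhang} assume restricted isometry or sparse eigenvalue conditions, which degenerate as $h\to0$. For super-resolution, Lou, Yin and Xin \cite{LYX} prove local properties of the limit points of related algorithms.

\medskip\noindent\textbf{Contribution:}
We follow the algorithm from its initial point to its output. Section \ref{s:alg} recalls the iteration and states our assumptions. The first main result, Theorem \ref{t:main} in Section \ref{s:main}, shows that the output has exactly one node per molecule, with bounds that do not deteriorate as $h\to0$. We know of no earlier guarantee of this kind for an exact penalty method. The second, Theorem \ref{t:iso} in Section \ref{s:iso}, shows that the success is due to the proximal term in $u$, and that too small a $\rho^0$ destroys it. The threshold for $\rho^0$ is of order $h^4$. Corollary \ref{c:jac} computes the loss caused by removing the proximal term.

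\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $\Omega$ is a finite union of disjoint closed boxes, and $\phi$ is a $C^2$ map from $\Omega$ to a Hilbert space. The points of $\mathcal G$ are called nodes.
\item $V_1,\dots,V_k$ is a Voronoi partition of $\Omega$, so $\dist(t,\Theta)=|t-\theta_j|$ on $V_j$. We set $a_*=\min_ja_j$.
\item $x(V)$ is the sum of the entries of $x$ at the nodes in $V$. The vectors $\one_S$ and $\delta_t$ are the indicators of a set $S$ and of a node $t$.
\item $\pi_\theta$ is a probability vector with barycenter $\theta$, carried by the corners of a grid cell containing $\theta$.
\item $\Pi_U$ is the projection on $U$. It has the form $\Pi_U(z)_t=\min(1,(z_t-\nu)_+)$, where $\nu\ge0$, and $\nu=0$ unless $\|\Pi_U(z)\|_1=k$.
\item An $\iota$-minimizer is a feasible point whose value is within $\iota$ of the minimum.
\item $C,C_0,C_1,\dots\ge1$ are constants depending only on $\Omega$, $\phi$, $a_1,\dots,a_k$ and the constant $\kappa$ below. They never depend on the grid, the noise or the parameters of the algorithm.
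\end{itemize}

\section{The algorithm and the assumptions}\label{s:alg}

The algorithm of \cite{BBA}, with constant proximal parameters $b$ and $c$, reads as follows. In \cite{BBA} the variable $u$ may be negative, but its iterates never are.

\medskip\noindent\textbf{Algorithm 1.} Start from $x^0=u^0=0$. For $\rho=\rho^0,2\rho^0,4\rho^0,\dots$, repeat until convergence
\begin{align*}
x^{s+1}&=\argmin_{x\ge0}\ G_\rho(x,u^s)+\frac1{2c}\|x-x^s\|^2,\\
u^{s+1}&=\Pi_U\big(u^s+\rho\,b\,x^{s+1}\big).
\end{align*}
Each of these stages starts from the result of the previous one. Output $x$ after the first stage with $\rho\ge\frac12\|A\|\|d\|$.

\medskip
We write $\beta=\rho^0b$ for the step length of $u$ in the first stage. We allow $c=\infty$, where $x^{s+1}$ is any minimizer, and $b=\infty$, where $u^{s+1}$ is the indicator of the $k$ largest entries of $x^{s+1}$. Our results hold \emph{for large $c$}. This means for all $c\in[c_0,\infty]$, where $c_0$ may depend on the instance. For $c=\infty$, the first iterate solves the non-negative Lasso
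\begin{equation}\label{lasso}
\hat x\in\argmin_{x\ge0}\ \tfrac12\|Ax-d\|^2+\rho^0\|x\|_1 .
\end{equation}

We use two assumptions.
\begin{itemize}
\item[(H1)] Each $V_j$ contains the ball of center $\theta_j$ and radius $1/\kappa$. There are vectors $p_0,\dots,p_k$ of norm at most $\kappa$ such that $P(t)=\langle p_0,\phi(t)\rangle$ vanishes on $\Theta$ and, for $t\in\Omega$ and $1\le j\le k$,
$$
\dist(t,\Theta)^2\le P(t),\qquad|\langle p_j,\phi(t)\rangle-\one_{V_j}(t)|\le P(t).
$$
\item[(H2)] No circuit of $A$, that is, no non-zero vector of $\ker A$ with minimal support, has entries summing to zero.
\end{itemize}
The first asks for certificates of the kind used in \cite{ETTTT,EBT}. The second is a general position condition in the spirit of \cite{Tib}. Lemma \ref{l:gauss} in the Appendix verifies both for a Gaussian point spread function (PSF) sampled at $2k+1$ or more equispaced points per axis. In that case (H1) holds for any distinct interior positions, and (H2) holds for almost every origin $o$.

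\section{One node per molecule}\label{s:main}

In this section $\phi$ takes its values in $\R^M$. The positions $\Theta$ are random, with a density bounded by $\kappa$ and supported in a compact set $\mathcal K$ on which (H1) holds. The noise $\eta\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, is independent of $\Theta$. The randomness serves to exclude ties, such as a molecule exactly halfway between two nodes.

\begin{theorem}[Recovery]\label{t:main}
Assume (H2) and $0<\beta\le1/(8\sum_ja_j)$. Let $\varepsilon\ge\max(h^2,\sigma,\rho^0)$. With probability at least
$$
1-\mathbb P(\|\eta\|>\varepsilon)-\frac{C\varepsilon}{\beta\sigma}\Big(\frac{\varepsilon^2}{\rho^0}\Big)^{1/3},
$$
the output $x$ of Algorithm 1 for large $c$ has exactly $k$ non-zero entries, at nodes $t_j\in V_j$ that satisfy
$$
|t_j-\theta_j|+|x_{t_j}-a_j|\le C\sqrt\varepsilon,\qquad j=1,\dots,k.
$$
\end{theorem}

For fixed $\beta$, the algorithm thus succeeds with probability tending to $1$ when $\sigma\to0$ and $\sigma^2\ll\rho^0\ll\sigma^{3/4}$, uniformly in $h\le\sqrt\sigma$. To see this, take $\varepsilon=R\max(\sigma,\rho^0)$ with $R\to\infty$ slowly.

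The mechanism is the following. The variable $u$ accumulates the iterates $x^s$. Since neighbouring columns are almost equal, a small advantage in $u$ attracts almost all the mass of a molecule to one node. With short steps this happens while the constraint $\|u\|_1\le k$ is still inactive. Each molecule has therefore chosen its node before the molecules begin to compete.

Three lemmas make this precise. They rely on Lemmas \ref{l:stab}--\ref{l:uniq} of the Appendix. The first two are deterministic, assume only (H1), and hold in any Hilbert space. In both, $S=\{t_1,\dots,t_k\}$ is a set of nodes $t_j\in V_j$, and
\begin{equation}\label{eps}
\max\big(h^2,\|\eta\|,\rho^0,\max_j|t_j-\theta_j|^2\big)\le\varepsilon,\qquad\zeta=(\varepsilon^2/\rho^0)^{1/3}.
\end{equation}
Note that $\varepsilon\le\zeta^3$. We say that a vector $v$ has \emph{lead} $\Delta>0$ on $S$ if $v_t\le v_{t_j}-\Delta$ for every $j$ and every node $t\ne t_j$ of $V_j$.

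\begin{lemma}\label{l:conc}
Assume (\ref{eps}) with $\zeta\le1/C_1$. Let $u\in U$ have lead $\Delta$ on $S$. Suppose that $\rho=\rho^0$, or that $\rho\ge\rho^0$ and $u=\one_S$. Then every $\varepsilon^2$-minimizer $x$ of $G_\rho(\cdot,u)$ satisfies
$$
x(S^c)\le C_1\zeta/\Delta,\qquad|x(V_j)-a_j|\le C_1\sqrt\varepsilon .
$$
\end{lemma}

\begin{proof}
Let $w_j=\rho(1-u_{t_j})$, $W=\sum_ja_jw_j$ and $R=\|Ax-d\|$. In both cases $0\le w_j\le\varepsilon$. By the lead and Lemma \ref{l:stab},
\begin{align}
G_\rho(x,u)&\ge\tfrac12R^2+\sum_jw_jx(V_j)+\rho\Delta\,x(S^c)\notag\\
&\ge\tfrac12R^2+W-2k\kappa\varepsilon(R+\varepsilon)+\rho\Delta\,x(S^c)\notag\\
&\ge W+\tfrac14R^2+\rho\Delta\,x(S^c)-C\varepsilon^2.\label{low}
\end{align}
The vector $\sum_ja_j\delta_{t_j}$ has value at most $W+C\varepsilon$. Hence $R\le C\sqrt\varepsilon$, and Lemma \ref{l:stab} gives the second bound.

For the first bound we correct the barycenter by a small mass placed further away. Let $\theta_j'=t_j+(\theta_j-t_j)/\zeta$ and
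$$
y=\sum_ja_j\big((1-\zeta)\delta_{t_j}+\zeta\pi_{\theta_j'}\big).
$$
The support of $\pi_{\theta_j'}$ is within $C\sqrt\varepsilon/\zeta\le C\sqrt\zeta\le1/\kappa$ of $\theta_j$. The $j$th bracket is a probability vector with barycenter $\theta_j$ and variance at most $C\varepsilon/\zeta$. By Taylor's formula at $\theta_j$, we have $\|Ay-d\|\le C\varepsilon/\zeta$. Since $\varepsilon^2/\zeta^2=\rho^0\zeta$,
$$
G_\rho(y,u)\le C\varepsilon^2/\zeta^2+W+\rho\zeta\sum_ja_j\le W+C\rho\zeta .
$$
Comparing with (\ref{low}) and using $\varepsilon^2\le\rho\zeta$ gives $\Delta\,x(S^c)\le C\zeta$.
\end{proof}

\begin{lemma}\label{l:lock}
Assume (\ref{eps}) with $\zeta\le1/C_0$, and let $0<\beta\le1/(8\sum_ja_j)$. Suppose that (\ref{lasso}) has a unique solution, with lead $C_0\zeta/\beta$ on $S$. Then, for large $c$, the iterates $u^s$ reach $\one_S$ within $2+8\sqrt k/(\beta a_*)$ iterations and remain there through all stages. The output has support $S$, and $|x_{t_j}-a_j|\le C_1\sqrt\varepsilon$.
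\end{lemma}

\begin{proof}
Let $\Delta=C_0\zeta/2$ and $\mu=a_*/(48\sqrt k)$. We take $C_0$ so large that the conclusions of Lemma \ref{l:conc} imply
\begin{equation}\label{gap}
x(S^c)\le\mu,\qquad\min_Sx-\max_{S^c}x\ge a_*/2,
\end{equation}
and that Lemma \ref{l:stab} gives $\beta\|\hat x\|_1\le1/7$. By Lemma \ref{l:xstep}, for large $c$ every $x$-step returns an $\varepsilon^2$-minimizer, and $x^1$ is as close to $\hat x$ as we wish. Thus $u^1=\beta x^1$, $\|u^1\|_1\le1/6$, and $u^1$ has lead $\Delta$. In particular $\Delta\le1/6$ and $\|u^1-\one_S\|\le2\sqrt k$.

We show by induction that, during the first stage,
\begin{equation}\label{inv}
u^s\text{ has lead }\Delta\text{ on }S,\qquad u^s(S^c)+\frac{\|u^s-\one_S\|}{12\sqrt k}\le\frac13 .
\end{equation}
This is true for $s=1$. If it is true for $s$, then $x^{s+1}$ satisfies (\ref{gap}). Hence $u^{s+1}(S^c)\le u^s(S^c)+\beta\mu$, and Lemma \ref{l:ustep} gives
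\begin{equation}\label{dec}
\|u^{s+1}-\one_S\|\le\big(\|u^s-\one_S\|-\beta a_*/4\big)_+ .
\end{equation}
If $u^{s+1}=\one_S$, then (\ref{inv}) is clear. Otherwise the second term of the inequality in (\ref{inv}) decreases by at least $\beta\mu$, so the inequality is preserved. In particular $u^{s+1}(S^c)\le1/3$. For the lead in $V_j$ there are three cases.
\begin{itemize}
\item If $\|u^{s+1}\|_1=k$, then $u^{s+1}_{t_j}\ge1-u^{s+1}(S^c)\ge2/3$, and the lead is at least $1/3$.
\item If $u^{s+1}_{t_j}=1$, the lead is at least $2/3$.
\item Otherwise $u^{s+1}_{t_j}=u^s_{t_j}+\beta x^{s+1}_{t_j}$. By (\ref{gap}) the other nodes of $V_j$ gain less, so the lead is kept.
\end{itemize}
This proves (\ref{inv}), and (\ref{dec}) bounds the number of iterations.

Once $u^s=\one_S$, Lemma \ref{l:conc} applies for every $\rho\ge\rho^0$. So (\ref{gap}) continues to hold, and $u$ does not move, by Lemma \ref{l:ustep}. Lemmas \ref{l:xstep} and \ref{l:conc} then describe the output.
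\end{proof}

It remains to show that the Lasso has a lead with high probability.

\begin{lemma}\label{l:tie}
Assume (H2). Let $\sigma\le\varepsilon\le1/C$, $0<\alpha\le1$ and $\gamma>0$. The probability that there are $j$ and two distinct nodes $t,t'$ with
\begin{equation}\label{tie}
|t-\theta_j|^2\le\varepsilon,\qquad|t'-\theta_j|^2\le\varepsilon,\qquad\alpha\le\hat x_{t'}\le\hat x_t<\hat x_{t'}+\gamma
\end{equation}
is at most $C\gamma\varepsilon/(\alpha\sigma)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:uniq}, $\hat x$ is a well-defined function of $(\Theta,\eta)\in\Omega^k\times\R^M$. Fix $j,t,t'$, and let $E\subset\mathcal K\times\R^M$ be the set where (\ref{tie}) holds. For $0\le\lambda<\alpha$, define a map $\Psi_\lambda$ on $E$ by keeping the other positions and setting
\begin{align*}
\theta_j'&=\theta_j+\lambda(t-t')/a_j,\\
\eta'&=\eta+\lambda\big(\phi(t)-\phi(t')\big)-a_j\big(\phi(\theta_j')-\phi(\theta_j)\big).
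\end{align*}
Since $\varepsilon$ is small, $\theta_j'$ stays in the ball given by (H1). The map translates $\Theta$, and it translates $\eta$ for each fixed $\Theta$. It is therefore injective and preserves Lebesgue measure.

The new observation is $d+\lambda A(\delta_t-\delta_{t'})$. For it, the vector $\hat x+\lambda(\delta_t-\delta_{t'})$ has the same support and residual as $\hat x$ had for $d$. It satisfies the optimality conditions, so it is the new Lasso solution. On $\Psi_\lambda(E)$, the difference of the two entries thus lies in $[2\lambda,2\lambda+\gamma)$. It follows that the sets $\Psi_{n\gamma}(E)$, $n=0,1,\dots$, are disjoint. They all lie in the set $H_{t,t'}\subset\Omega^k\times\R^M$ where $\hat x_t>0$ and $\hat x_{t'}>0$.

In the Taylor expansion of $\eta'-\eta$ at $\theta_j$ the first order terms cancel, so $\|\eta'-\eta\|\le C_2\lambda\varepsilon$. This is at most $\sigma$ for $\lambda\le\lambda_0=\alpha\sigma/(2C_2\varepsilon)$, and then
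$$
e^{-\|\eta\|^2/2\sigma^2}\le e^{1/2}\,e^{-\|\eta'\|^2/4\sigma^2}.
$$
Let $Q$ be the product of Lebesgue measure on $\Omega^k$ and $\mathcal N(0,2\sigma^2I)$. We obtain $\mathbb P(E)\le C\,Q(\Psi_\lambda(E))$ for $\lambda\le\lambda_0$. Summing over the multiples of $\gamma$ in $[0,\lambda_0]$ gives
$$
\mathbb P(E)\le C(\gamma/\lambda_0)\,Q(H_{t,t'}).
$$
Finally, $\hat x$ has at most $M$ non-zero entries, so $\sum_{t,t'}Q(H_{t,t'})\le M^2|\Omega|^k$, whatever the number of nodes. Summing over $j,t,t'$ ends the proof.
\end{proof}

We can now prove Theorem \ref{t:main}.

\begin{proof}[Proof of Theorem \ref{t:main}]
We may assume that $\beta^{-1}(\varepsilon^2/\rho^0)^{1/3}$, and hence $\varepsilon$, is below any fixed constant, since otherwise the probability bound is void. Let $\|\eta\|\le\varepsilon$ and $\alpha=\min(1,a_*/4M)$.

Lemma \ref{l:stab} gives $\hat x(V_j)\ge a_*/2$. By Lemma \ref{l:uniq}, the largest entry of $\hat x$ in $V_j$ is then at least $2\alpha$. Let $t_j$ be its node. Lemma \ref{l:stab} also shows that every node $t\in V_j$ with $\hat x_t\ge\alpha$ satisfies $|t-\theta_j|^2\le\varepsilon'$, where $\varepsilon'=C_3\varepsilon$.

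Let $\gamma=C_0\beta^{-1}(\varepsilon'^2/\rho^0)^{1/3}$, which is at most $\alpha$. If $\hat x$ has lead $\gamma$ on $S=\{t_1,\dots,t_k\}$, Lemma \ref{l:lock} with $\varepsilon'$ in place of $\varepsilon$ gives the conclusion. Otherwise (\ref{tie}) holds with $\varepsilon'$, and Lemma \ref{l:tie} bounds the probability of this by $C\gamma\varepsilon/\sigma$.
\end{proof}

The results of \cite{ETTTT,EBT} control the total mass near each molecule. Under assumptions of the same type, Theorem \ref{t:main} places this mass on a single node. The precision improves under the non-degenerate source condition of \cite{DP1}, here in its version for positive spikes.

\begin{proposition}\label{p:rate}
Suppose that, for every $\Theta\in\mathcal K$, the vectors $\phi(\theta_j)$ and $\partial_i\phi(\theta_j)$ are linearly independent. Let $p_\Theta$ be the vector in their span for which $\langle p_\Theta,\phi(\cdot)\rangle$ has value $1$ and gradient $0$ on $\Theta$, and suppose that
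$$
\langle p_\Theta,\phi(t)\rangle\le1-\dist(t,\Theta)^2/\kappa\qquad\text{on }\Omega.
$$
If $h^2\le\rho^0\le1/C$ and $\|\eta\|\le\rho^0/C$, the nodes of Theorem \ref{t:main} satisfy $|t_j-\theta_j|\le C(h+\rho^0)$. Here $C$ may also depend on $\mathcal K$.
\end{proposition}

\begin{proof}
We first construct the solution off the grid, as in \cite{DP1}. Let $r=d-\sum_j\hat a_j\phi(\hat\theta_j)$, and consider the equations
$$
\langle r,\phi(\hat\theta_j)\rangle=\rho^0,\qquad\langle r,\partial_i\phi(\hat\theta_j)\rangle=0 .
$$
For $\eta=0$ and $\rho^0=0$ they are solved by $(\hat a,\hat\Theta)=(a,\Theta)$. The Jacobian there is an invertible Gram matrix times an invertible diagonal matrix. The implicit function theorem gives a solution within $C\rho^0$ of $(a,\Theta)$, uniformly on the compact set $\mathcal K$.

The projection of $r$ on the span of the $\phi(\hat\theta_j)$ and $\partial_i\phi(\hat\theta_j)$ is $\rho^0p_{\hat\Theta}$. By Taylor's formula the remainder has norm at most $\|\eta\|+C(\rho^0)^2$. So $\langle r/\rho^0,\phi(\cdot)\rangle$ is close to $\langle p_\Theta,\phi(\cdot)\rangle$ in $C^2$, and it has value $1$ and gradient $0$ on $\hat\Theta$. Hence $\rho^0-\langle r,\phi(t)\rangle$ lies between two positive constant multiples of $\rho^0\dist(t,\hat\Theta)^2$.

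Up to an additive constant, the objective of (\ref{lasso}) equals
$$
\tfrac12\|Ax-(d-r)\|^2+\sum_tx_t\big(\rho^0-\langle r,\phi(t)\rangle\big).
$$
At $x=\sum_j\hat a_j\pi_{\hat\theta_j}$ this is at most $C(h^4+\rho^0h^2)\le C\rho^0h^2$. Thus $\sum_t\hat x_t\dist(t,\hat\Theta)^2\le Ch^2$. Since $\hat x_{t_j}\ge\alpha$ and $t_j\in V_j$, the claim follows.
\end{proof}

With $h^2\le\sigma$ and $\rho^0$ a large multiple of $\sigma$, the localization error is then of order $h+\sigma$.

\section{Application to isolated molecules in 2D}\label{s:iso}

In this section we show that the conditions on $\rho^0$ and $\beta$ matter already for noiseless molecules whose images do not overlap. The set $\Omega\subset\R^2$ consists of $k$ distant squares $V_j$, and $\theta_j\in V_j$ is at distance at least $1$ from the boundary. We take $\eta=0$ and
$$
\langle\phi(t),\phi(t')\rangle=
\begin{cases}e^{-|t-t'|^2/2}&\text{if $t$ and $t'$ are in the same square,}\\0&\text{otherwise.}\end{cases}
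$$
This is the Gram kernel of a normalized Gaussian PSF in $L^2(\R^2)$, with the overlap between different squares neglected. The matrix $A^TA$ is positive definite.

We let $h\to0$ while keeping the relative position of each molecule in its grid cell fixed. After a symmetry of the cell, the nodes of $V_j$ are the points $\theta_j+h(m-\xi_j,n-\xi_j')$ with $m,n$ integers, and we assume $0<\xi_j'\le\xi_j<1/2$. To the corners $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ we attach the \emph{shares}
$$
a_j(1-\xi_j)(1-\xi_j'),\qquad a_j\xi_j(1-\xi_j'),\qquad a_j(1-\xi_j)\xi_j',\qquad a_j\xi_j\xi_j',
$$
which are listed in decreasing order.

\begin{theorem}[Role of the parameters]\label{t:iso}
Fix the intensities, the relative positions and $\beta$. Let $h\to0$ and $\rho^0=\rho^0(h)\to0$. For small $h$ and large $c$ we have:
\begin{enumerate}
\item Let $\rho^0/h^4\to\infty$ and $\beta\le1/(8\sum_ja_j)$. Then the output is the unique global minimizer of (\ref{C}). Its support consists of the node nearest to each molecule.
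\item Let $\rho^0/h^4\to\infty$ and $a_1=\dots=a_k=1$. Suppose that the $k$th largest of the $4k$ shares, $\tau$, exceeds the next one, $\tau'$. If $2\sqrt k/(\tau-\tau')<\beta\le\infty$, the support of the output consists of the corners with the $k$ largest shares.
\item Let $\rho^0/h^4\to0$. Suppose that $k$ is a multiple of $4$, and that every share of the first $k/4$ molecules exceeds the intensity of each remaining molecule. For every $\beta\in(0,\infty]$, the support of the output consists of the $k$ corners around the first $k/4$ molecules.
\end{enumerate}
\end{theorem}

The hypothesis of part 3 holds, for instance, when the first $k/4$ molecules have intensity $1$ and $\xi_j'>0.4$, and the others have intensity $0.15$. Part 1 applies to the same data. The order $h^4$ of the threshold is therefore sharp.

For fixed $u$ the minimization in $x$ splits over the squares, and the proof needs three lemmas about one square. We drop the index $j$, put the origin at $\theta$, and set $q=e^{-h^2/2}$. Only inner products matter, so we may represent the node $(m,n)$ by $\psi(h(m-\xi))\otimes\psi(h(n-\xi'))$, where
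$$
\psi(z)=e^{-z^2/2}\big(z^i/\sqrt{i!}\big)_{i\ge0}\in\ell^2 .
$$
Let $\tilde x_{mn}=x_{mn}\,q^{(m-\xi)^2+(n-\xi')^2}$ and $\chi_{il}=\sum_{m,n}\tilde x_{mn}(m-\xi)^i(n-\xi')^l$. Then
\begin{equation}\label{mom}
\|Ax-d\|^2=(\chi_{00}-a)^2+\sum_{i+l\ge1}\frac{h^{2(i+l)}}{i!\,l!}\,\chi_{il}^2 .
\end{equation}
The functions $e^{-|t|^2/2}$ and $|t|^2e^{-|t|^2/2}$ are combinations of coordinates of $\phi$. So (H1) holds, on one square and on their union, with $\kappa$ independent of $h$.

\begin{lemma}\label{l:path}
The minimizer $\hat x(\rho)$ of $G_\rho(\cdot,0)$ is supported on the four corners, and each of its entries is non-increasing in $\rho\ge0$. The entries tend to the shares as $h,\rho\to0$.
\end{lemma}

\begin{proof}
We start with $\rho=0$. The numbers
$$
w_0=\frac{q^{\xi^2}-q^{1+(1-\xi)^2}}{1-q^2},\qquad w_1=\frac{q^{(1-\xi)^2}-q^{1+\xi^2}}{1-q^2}
$$
are positive and tend to $1-\xi$ and $\xi$. For every integer $m$ we have
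$$
w_0q^{m^2}+w_1q^{(m-1)^2}\ge q^{(m-\xi)^2},
$$
with equality for $m=0,1$. Indeed, after division by $q^{m^2}$, the left side is affine and the right side is concave in $Z=q^{-2m}$, and they agree at $m=0,1$. Define $w'$ in the same way from $\xi'$. Multiplying the two inequalities shows that $x=a\,w\otimes w'$ satisfies $A^TAx\ge A^Td$, with equality on the corners. Thus $\hat x(0)=a\,w\otimes w'$.

Next we check a form of the positive cone condition of \cite{EHJT}. For every non-empty set $T$ of corners there is $y\ge0$, supported on $T$, with $A^TAy=1$ on $T$ and $A^TAy\le1$ elsewhere. Let $f_m=q^{m^2}$ and $g_m=(f_m+f_{m-1})/(1+q)$, which lie in $[0,1]$. Up to symmetry, we take for $(A^TAy)_{mn}$:
\begin{itemize}
\item $f_mf_n$, $g_mf_n$ and $g_mg_n$ for one corner, one side and all four corners;
\item $(f_mf_n+f_{m-1}f_{n-1})/(1+q^2)$ for a diagonal, which is at most $2q/(1+q^2)\le1$ outside $T$;
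\item $g_mf_n+f_mg_n-f_mf_n\le f_n+f_m-f_mf_n\le1$ for three corners, where $y$ has the entries $\frac{1-q}{1+q},\frac1{1+q},\frac1{1+q}$.
\end{itemize}
If $\hat x(\rho)$ has support $T$, then $\hat x(\rho)-\lambda y$ satisfies the optimality conditions for $\rho+\lambda$ as long as it is non-negative. When an entry reaches zero we continue with the smaller support. This proves the monotonicity. On the first piece of the path the entries of $y$ are $(1+q)^{-2}\le1$, which gives the limit.
\end{proof}

\begin{lemma}\label{l:sel}
Let $a=1$, $h\to0$ and $\rho/h^4\to\infty$, with no upper bound on $\rho$. The minimizer $x$ of $G_\rho(\cdot,\one_S)$ tends in $\ell_1$ to $\delta_{00}$ if $S=\{(0,0)\}$, and to $(1-\xi)\delta_{00}+\xi\delta_{10}$ if $S=\{(0,0),(1,0)\}$.
\end{lemma}

\begin{proof}
The first case is Lemma \ref{l:conc} with $k=1$, $\varepsilon=h^2$ and $\min(\rho,h^2)$ in place of $\rho^0$, so that $\zeta\to0$. In the second case the penalty is smaller, and the two comparison vectors of that proof show that the minimum is at most $C\min(h^2,\rho\zeta)$. With $\mu=x(S^c)$ we obtain $\mu\to0$, $\rho\mu\le Ch^2$ and, by Lemma \ref{l:stab}, $x_{00}+x_{10}\to1$.

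To see how this mass is divided, we compare $x$ with the vector $x'$ that vanishes for $m\notin\{0,1\}$ and equals $x'_{mn}=v_my_n$ otherwise, where
$$
y_n=\sum_mx_{mn}q^{(m-\xi)^2},\qquad v_0=(1-\xi)q^{-\xi^2},\qquad v_1=\xi q^{-(1-\xi)^2}.
$$
The moments $\chi_{0l}$ of $x'$ and $x$ coincide. The vector $\sum_mv_m\psi(h(m-\xi))$ equals $(1,0,0,\dots)+O(h^2)$ in $\ell^2$, and $\sum_ny_n\le C$. So for $x'$ the terms of (\ref{mom}) with $i\ge1$ sum to $O(h^4)$. Moreover $x'(S^c)\le(1+Ch^2)\mu$.

Since $x$ is optimal, its own terms with $i\ge1$ sum to at most $C(h^4+h^2\rho\mu)\le Ch^4$. Hence $|\chi_{10}|\le Ch$ and $\chi_{20}\le C$. By the Cauchy--Schwarz inequality, the nodes outside $S$ contribute at most $\sqrt{\mu\chi_{20}}\to0$ to $\chi_{10}$. Therefore $(1-\xi)x_{10}-\xi x_{00}\to0$.
\end{proof}

\begin{lemma}\label{l:tiny}
Let $h\to0$ and $\rho/h^4\to0$. The minimizer $x$ of $G_\rho(\cdot,u)$ tends in $\ell_1$ to the vector of shares, uniformly in $u\in[0,1]^{\mathcal G}$.
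\end{lemma}

\begin{proof}
Let $v=a\xi(1-\xi)$ and $v'=a\xi'(1-\xi')$. We compare $x$ with the vector for which $\tilde x$ is the vector of shares. By (\ref{mom}),
$$
\|Ax-d\|^2\le\tfrac12h^4(v^2+v'^2)+o(h^4).
$$
So the moments of $x$ satisfy $\chi_{00}\to a$, $\chi_{10}\to0$, $\chi_{01}\to0$ and
\begin{equation}\label{second}
\chi_{20}^2+\chi_{02}^2+2\chi_{11}^2\le v^2+v'^2+o(1).
\end{equation}
The identity $(m-\xi)^2=m(m-1)+(1-2\xi)(m-\xi)+\xi(1-\xi)$ gives
$$
\chi_{20}=v+\sum\tilde x_{mn}\,m(m-1)+o(1),
$$
and similarly for $\chi_{02}$. As $m(m-1)\ge0$, inequality (\ref{second}) forces
$$
\chi_{11}\to0,\qquad\sum\tilde x_{mn}\big(m(m-1)+n(n-1)\big)\to0 .
$$
Outside the corners, $1+m^2+n^2\le C(m(m-1)+n(n-1))$. These nodes thus contribute $o(1)$ to $\chi_{00},\chi_{10},\chi_{01},\chi_{11}$. The limits of these four moments determine the four corner values, which are the shares. Finally, the factor relating $x$ to $\tilde x$ is bounded on the square and tends to $1$ at the corners.
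\end{proof}

We can now prove Theorem \ref{t:iso}.

\begin{proof}[Proof of Theorem \ref{t:iso}]
For part 1 we apply Lemma \ref{l:lock} to the nearest nodes, with $\varepsilon=\max(h^2,\rho^0)$. Here $\zeta\to0$, while by Lemma \ref{l:path} the lead of $\hat x$ stays bounded below. By Lemma \ref{l:xstep}, the output is the non-negative least squares fit on these nodes, whose value is $O(h^2)$. A vector that leaves a square empty has value at least $a_*^2/2$. A global minimizer of (\ref{C}) thus has one node $t$ in each $V_j$, at the cost $\frac12a_j^2(1-e^{-|t-\theta_j|^2})$. Only the nearest node minimizes this cost.

In parts 2 and 3, let $S$ be the announced support. Since $A^TA$ is positive definite, Lemma \ref{l:xstep} shows that for fixed $h$ and large $c$ all $x$-steps are uniformly close to the exact minimizers. So it suffices to establish gaps between $S$ and $S^c$ for the latter.

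In part 2, the first share of each molecule exceeds $1/4$, while the third is at most $\xi_j(1-\xi_j)<1/4$. The part of $S$ in a square is therefore $\emptyset$, $\{(0,0)\}$ or $\{(0,0),(1,0)\}$. Lemmas \ref{l:path} and \ref{l:ustep} give $u^1=\one_S$. Uniformly in $\rho\ge\rho^0$, the minimizer of $G_\rho(\cdot,\one_S)$ has entries at least $\tau-o(1)$ on $S$ and at most $\tau'+o(1)$ outside $S$. This follows from the monotonicity in Lemma \ref{l:path} for squares of the first kind, and from Lemma \ref{l:sel} for the others. By Lemma \ref{l:ustep}, $u$ never moves again. By Lemma \ref{l:xstep}, the output has support $S$.

In part 3, the optimality condition at a node $t\in V_j$ with $x_t>0$ gives $x_t\le(A^TAx)_t\le(A^Td)_t\le a_j$, for all $\rho$ and $u$. This bounds the entries in the squares of the dim molecules. In the squares of the first $k/4$ molecules, Lemma \ref{l:tiny} applies throughout the first stage. The entries on $S$ thus exceed all others by a fixed amount, and by Lemma \ref{l:ustep} $u$ reaches $\one_S$ in finitely many iterations. From then on the minimizer in each of these squares is $\hat x(0)$ for every $\rho$, because $\hat x(0)$ pays no penalty. The gap persists, and we conclude as in part 2.
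\end{proof}

As in \cite{BBA,Sage}, we evaluate a reconstruction by its Jaccard index. This is the number of molecules matched one-to-one with a node, divided by the sum of the numbers of matches, unmatched nodes and unmatched molecules. We fix any matching tolerance in $(0,1)$.

\begin{corollary}\label{c:jac}
Let $a_j=1$, let the relative positions in the cells be independent and uniform, let $h^4\ll\rho^0\ll1$, and let $c$ be large. Let $h\to0$ and then $k\to\infty$. With $\beta=1/(8k)$ the limiting Jaccard index is almost surely $1$. With $b=\infty$, the fraction of lost molecules tends almost surely to
$$
f=8\tau_*\ln2-2\approx0.120,
$$
where $\tau_*\approx0.3824$ is the root in $(0,1)$ of $\tau_*(1-\ln\tau_*)=3/4$. The Jaccard index then tends to $(1-f)/(1+f)\approx0.785$.
\end{corollary}

\begin{proof}
The first claim is part 1 of Theorem \ref{t:iso}. The shares are almost surely distinct, so part 2 applies when $b=\infty$. Before ordering, the share of a given corner is a product of two independent uniform variables on $[0,1]$. It exceeds $z$ with probability $1-z+z\ln z$. By the law of large numbers, $\tau$ tends to the solution of $4(1-z+z\ln z)=1$, which is $\tau_*$.

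A molecule is lost exactly when its largest share is below $\tau$. This share is a product of two independent uniform variables on $[\frac12,1]$. Its distribution function at $z\in[\frac14,\frac12]$ is
$$
4\int_{1/2}^{2z}\Big(\frac zy-\frac12\Big)\,dy=4z\ln(4z)-4z+1,
$$
which equals $f$ at $\tau_*$. Since $k$ nodes are returned, there are as many unmatched nodes as lost molecules.
\end{proof}

\begin{remark}
In part 2, the final support is already the set of the $k$ largest entries of the first Lasso solution. Without the proximal term, the whole continuation in $\rho$ amounts here to thresholding the Lasso and refitting.
\end{remark}

\section{Conclusion}

We have shown that the biconvex algorithm of \cite{BBA} undoes the splitting of molecules on thin grids, although it never uses the neighbourhood structure of the grid. It needs short steps in $u$ and an initial penalty that is not too small. Minimizing exactly in $u$, or starting very near the convex problem $\rho=0$, can make it lose a fixed fraction of the molecules however thin the grid is.

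Our results assume that $k$ is the true number of molecules and that the proximal term in $x$ is weak. The constants of Theorem \ref{t:main} depend on the PSF, on $k$ and on the separation, so they do not predict the high-density experiments of \cite{BBA}. It would be interesting to obtain bounds in that regime, and to treat the penalized form of the problem.

\section*{Appendix}

We collect here the auxiliary results used for Theorems \ref{t:main} and \ref{t:iso}.

\begin{lemma}\label{l:stab}
Assume (H1). Every $x\ge0$ satisfies, with $e=\|Ax-d\|+\|\eta\|$,
$$
\sum_tx_t\dist(t,\Theta)^2\le\kappa e,\qquad|x(V_j)-a_j|\le2\kappa e .
$$
If $\max(h^2,\|\eta\|,\rho^0)\le\varepsilon\le1/C$ and $x$ solves (\ref{lasso}), then $e\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $z=Ax-\sum_ja_j\phi(\theta_j)$, so that $\|z\|\le e$. Then $\sum_tx_tP(t)=\langle p_0,z\rangle\le\kappa e$, which gives the first bound. As $P$ vanishes on $\Theta$, we have $\langle p_j,\phi(\theta_i)\rangle=\one_{V_j}(\theta_i)$. Hence
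$$
x(V_j)-a_j=\langle p_j,z\rangle+\sum_tx_t\big(\one_{V_j}(t)-\langle p_j,\phi(t)\rangle\big),
$$
which gives the second.

For the last claim, compare $x$ with $\sum_ja_j\pi_{\theta_j}$, whose residual is at most $C\varepsilon$ by Taylor's formula. With $R=\|Ax-d\|$ we get
$$
\tfrac12R^2\le C\varepsilon^2+\rho^0\sum_j\big(a_j-x(V_j)\big)\le C\varepsilon^2+C\varepsilon R,
$$
so $R\le C\varepsilon$.
\end{proof}

\begin{lemma}\label{l:xstep}
Assume (H1).
\begin{enumerate}
\item Given $\iota>0$, for large $c$ every iterate $x^{s+1}$ is an $\iota$-minimizer of $G_\rho(\cdot,u^s)$. If (\ref{lasso}) has a unique solution, then $x^1\to\hat x$ as $c\to\infty$.
\item Let $h\le1/C$, and suppose that eventually $u^s=\one_S$ in the last stage. Then the output minimizes $G_\rho(\cdot,\one_S)$ and vanishes outside $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $B=\{x\ge0:\|Ax-d\|^2\le\|d\|^2+2\}$ is compact by Lemma \ref{l:stab}. It contains $0$ and every $1$-minimizer of every $G_\rho(\cdot,u)$. If $x^s\in B$, comparison with an exact minimizer shows that $x^{s+1}$ is a $(\operatorname{diam}B)^2/(2c)$-minimizer. Part 1 follows by induction and compactness.

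For constant $u$, the $x$-steps form the proximal point algorithm, which converges to a minimizer $x$ \cite{Roc}. We then argue as in \cite{BBA}. Comparison with $0$ gives $\|Ax-d\|\le\|d\|$. If $x_t>0$ for some $t\notin S$, then
$$
\rho=\langle d-Ax,\phi(t)\rangle\le\|d\|\|\phi(t)\|.
$$
But $\langle p_1,\phi(\cdot)\rangle\ge1/2$ on a ball of fixed radius, so $\|A\|\ge\|A^Tp_1\|/\kappa>2\max_\Omega\|\phi\|$ for small $h$. This contradicts $\rho>0$ and $\rho\ge\frac12\|A\|\|d\|$.
\end{proof}

The next lemma is an instance of finite termination at a sharp minimum \cite{Fer}.

\begin{lemma}\label{l:ustep}
Let $S$ have $k$ elements and let $u\in U$. If $z\ge0$ and $\min_Sz-\max_{S^c}z\ge g>0$, then
$$
\|\Pi_U(u+z)-\one_S\|\le\big(\|u-\one_S\|-g/2\big)_+ .
$$
\end{lemma}

\begin{proof}
The vector $v=\one_S-\Pi_U(u+z)$ is non-negative on $S$ and non-positive elsewhere, and the sum of its entries is non-negative. Thus $\langle z,v\rangle\ge g\,v(S)\ge\frac g2\|v\|$. The characterization of the projection gives $\langle u-\one_S+v+z,v\rangle\le0$. Therefore $\|v\|^2+\frac g2\|v\|\le\|u-\one_S\|\|v\|$.
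\end{proof}

\begin{lemma}\label{l:uniq}
Under (H2), for every $d\in\R^M$, problem (\ref{lasso}) has a unique solution, and it has at most $M$ non-zero entries.
\end{lemma}

\begin{proof}
All solutions have the same residual $r$, and they are supported in $T=\{t\in\mathcal G:\langle r,\phi(t)\rangle=\rho^0\}$. A circuit $z$ supported in $T$ would satisfy $0=\langle r,Az\rangle=\rho^0\sum_tz_t$, which (H2) excludes. So the columns indexed by $T$ are linearly independent.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $\phi(t)=(e^{-|t-y|^2})_{y\in Y}$, where $Y=y_0+\ell\{0,\dots,L\}^D$, $\ell>0$ and $L\ge2k$. Then (H1) holds, with a single $\kappa$, on every compact set of configurations of $k$ distinct interior points of $\Omega$. For every $h$, (H2) holds for almost every $o$.
\end{lemma}

\begin{proof}
Let $\omega(t)=e^{-|t-y_0|^2}$, and let $Z(t)\in\R^D$ be the coordinatewise exponential of $2\ell t$. The functions $\langle p,\phi(t)\rangle$ are the products of $\omega(t)$ with the polynomials in $Z(t)$ of degree at most $L$ in each variable. Among them are
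\begin{align*}
P_0(t)&=\omega(t)\prod_i|Z(t)-Z(\theta_i)|^2,\\
P_j(t)&=\omega(t)\,\Lambda_j(Z(t))\prod_{i\ne j}|Z(t)-Z(\theta_i)|^2,
\end{align*}
where the affine function $\Lambda_j$ is chosen so that $P_j(\theta_j)=1$ and $\nabla P_j(\theta_j)=0$. On $\Omega$, the function $P_0$ is at least a positive multiple of $\dist(t,\Theta)^2$, while $|P_j-\one_{V_j}|$ is at most such a multiple. These bounds and the coefficients are locally uniform in $\Theta$. A large multiple of $P_0$ therefore serves as $P$ in (H1).

For $n\in\mathbb Z^D$, the coordinate $y$ of $\phi(o+hn)$ is
$$
e^{-|o+hn|^2}\;e^{2\langle o,y\rangle-|y|^2}\;e^{2h\langle n,y\rangle}.
$$
So every circuit of $A$ has the form $z_n=v_ne^{|o+hn|^2}$, where $v$ is a circuit of the family of vectors $(e^{2h\langle n,y\rangle})_{y\in Y}$, $n\in\mathbb Z^D$. This family does not depend on $o$, and it has countably many circuits up to scaling. For each of them,
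$$
\sum_nz_n=e^{|o|^2}\sum_nv_ne^{h^2|n|^2}e^{2h\langle n,o\rangle}
$$
is a non-zero analytic function of $o$, so it vanishes only on a null set.
\end{proof}

\end{document}
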